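# Exact Stability Conditions for a Distributed Observer Over Switching Networks: Layered Coupling for Arbitrary Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent necessary and sufficient condition for the stability of a distributed observer over a switching network requires the system matrix to commute with the coupling matrices, which are the orthogonal projections onto the local unobservable subspaces. We show that the same condition, including its decay rates, holds for every linear time-invariant system once these matrices are replaced by suitable oblique projections. Each agent computes its projection locally, and obtains the orthogonal one whenever that one commutes with the system matrix. The network may be any directed network with bounded measurable weights.

We also prove two converses. First, for arbitrary projections, the plant and the coupling can be separated over all networks, at the level of transition-matrix eigenvalues, if and only if a finite trace test holds. Second, apart from an exceptional two-dimensional case, our type of coupling is the only local design that has this separation and whose coupling dynamics converges under joint observability and joint strong connectivity.

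*Index Terms*—Distributed observer, decentralized design, switching networks, simultaneous triangularization.

## I. Introduction

In distributed state estimation, a group of agents reconstructs the state of a system from measurements that are spread among them. We consider

$$
\dot x=Ax\in\mathbb R^n,\qquad y_i=C_ix,\qquad i\in\mathcal N:=\{1,\dots,N\},\quad N\ge2, \tag{1}
$$

where no pair $(C_i,A)$ needs to be detectable. Kim, Lee, and Shim [2] gave an observer for (1) whose matrices are computed by each agent from $(C_i,A)$ alone. Since links fail and agents come and go, it is important to know when such an observer converges over a changing network.

The available answers need additional conditions. The observers of [3], [4] rely on a centralized design. Decentralized designs have been analyzed for networks that are always strongly connected [5] or switch quickly [6], and for systems with neutral stability [7] or a marginal stabilizability property [8]. Exponentially unstable systems are treated in [9] in a leader-following setting.

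The closest work is that of Koo, Lee, and Shim [1]. They assume that $A$ commutes with the coupling matrices of [2]. They prove that the observer is then exponentially stable exactly when, for each eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$, the coupling alone decays at a rate above $\operatorname{Re}\lambda$ on the corresponding subspace. Commutativity can be arranged when $A$ is diagonalizable, but it restricts the sensors otherwise, and general linear systems are left open in [1]. Do and Lee [10] have since dispensed with commutativity for a related observer, at the price of a sufficiently small step size.

This paper makes three contributions.

1. For every system (1), we construct local coupling matrices, called *layered*, for which the criterion of [1] and its version with a prescribed rate hold (Theorem 1). Under the assumption of [1], the observer is unchanged. The sufficient conditions of [1] extend as well, and for imaginary eigenvalues the criterion becomes an explicit condition on cuts of the network (Theorems 2 and 3).
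2. For arbitrary projections, we determine exactly when the separation behind [1] holds at the level of eigenvalues (Theorem 4). The answer is a triangular structure that is weaker than commutativity. For the original observer and a jointly observable system with nilpotent $A$, this structure is also necessary for the criterion of [1] to be valid over all networks (Corollary 1).
3. We classify the local design rules that have this separation and a convergent coupling. Unless some layer has dimension two, they are exactly the layered ones (Theorem 5).

When the coupling is not triangular, we give no stability criterion for an individual network.

The reduction to a coupling-only system is due to [1]. Passing from commuting to triangular families is a familiar step for switched systems [11], and our uses of traces and Burnside's theorem are standard [12]. Section IV-B builds on the theory of distributed linear equation solvers [13]–[15]. In particular, the cut condition is a continuous-time form of the $\mathcal D$-connectivity of [14].

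Section II fixes the network model and the stability notions. Section III describes the observer and the new coupling. Section IV contains the main results, Section V treats an example, and Section VI concludes.

*Notation:* Real subspaces are identified with their complexifications, and $\|\cdot\|$ denotes an inner-product norm or its induced norm. For $z=(z_1,\dots,z_N)$, let $\|z\|_{\max}:=\max_i\|z_i\|$. The orthogonal complement of $\mathcal Y$ in $\mathcal X$ is $\mathcal X\ominus\mathcal Y$. A projection is not assumed to be orthogonal unless we say so.

## II. Preliminaries

### A. Communication Network

A *network* is a family of bounded measurable weights $a^{ij}:[0,\infty)\to[0,\infty)$ with $a^{ii}=0$. Agent $i$ receives from agent $j$ when $a^{ij}(t)>0$. Switching among finitely many digraphs is a special case.

**Definition 1.** A nonempty set $S\subseteq\mathcal N$ is *fed* if there are $T,\delta>0$ such that

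$$
\int_t^{t+T}\sum_{i\in S,\ j\notin S}a^{ij}(\tau)\,d\tau\ge\delta\qquad\text{for all }t\ge0 .
$$

The network is *jointly strongly connected* if every nonempty proper subset of $\mathcal N$ is fed. If it is also periodic, with finitely many constant pieces per period, we call it a *periodic connected network*.

The network is *recurrently strongly connected* if there are $T,\Delta>0$ and finitely many strongly connected weighted digraphs such that every interval of length $T$ has a subinterval of length $\Delta$ on which the network equals one of them. □

These connectivity notions include those of [1, Defs. 3 and 4]. Periodic connected networks satisfy [1, Def. 3].

### B. Stability Notions

**Definition 2.** A linear system with transition matrix $\Phi$ *has rate* $r\in\mathbb R$ if there is a polynomial $p$ such that

$$
\|\Phi(t,s)\|\le p(t-s)e^{-r(t-s)}\qquad\text{for all }t\ge s\ge0 .
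$$

It is *exponentially stable* if it has a positive rate. □

For $r>0$, this is the guaranteed decay rate of [1].

**Lemma 1.** Let $F(\cdot)$ be bounded and measurable, and let a subspace be invariant under every $F(t)$. Then $\dot z=F(t)z$ has rate $r$ if and only if both its restriction to the subspace and the system induced on the quotient have rate $r$. □

*Proof:* In an adapted basis, $\Phi$ is block triangular, and its diagonal blocks $\Phi_{11},\Phi_{22}$ are the two transition matrices in question. The remaining block is $\int_s^t\Phi_{11}(t,\tau)F_{12}(\tau)\Phi_{22}(\tau,s)\,d\tau$. If both diagonal blocks have rate $r$, this is bounded by a polynomial times $e^{-r(t-s)}$. The converse is immediate. ■

## III. Problem Setup

### A. Observer Model

Let $\bar{\mathcal O}_i$ be the unobservable subspace of $(C_i,A)$. Agent $i$ runs

$$
\dot{\hat x}_i=A\hat x_i-L_i(C_i\hat x_i-y_i)+\gamma_iM_i\sum_{j}a^{ij}(t)(\hat x_j-\hat x_i), \tag{2}
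$$

where $\gamma_i>0$ and $M_i$ is a real projection onto $\bar{\mathcal O}_i$. In [1], [2], this projection is orthogonal. Here, its kernel is a design parameter.

Let $A_i^{\mathrm o}$ be the map induced by $A-L_iC_i$ on $\mathbb C^n/\bar{\mathcal O}_i$. Its eigenvalues can be assigned through $L_i$, and we always choose it Hurwitz.

We say that $S\subseteq\mathcal N$ *misses* an eigenvalue $\lambda$ of $A$ if $\bigcap_{i\in S}\bar{\mathcal O}_i$ contains an eigenvector for $\lambda$. Thus, (1) is jointly observable if $\mathcal N$ misses no eigenvalue, and jointly detectable if $\mathcal N$ misses none with nonnegative real part.

### B. Reduction of the Error Dynamics

The errors $\tilde x_i:=\hat x_i-x$ satisfy

$$
\dot{\tilde x}_i=(A-L_iC_i)\tilde x_i+\gamma_iM_i\sum_ja^{ij}(t)(\tilde x_j-\tilde x_i). \tag{3}
$$

The subspace $\mathcal W:=\bar{\mathcal O}_1\times\cdots\times\bar{\mathcal O}_N$ is invariant, and on it (3) reads

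$$
\dot z_i=Az_i+\gamma_iM_i\sum_ja^{ij}(t)(z_j-z_i),\qquad z\in\mathcal W. \tag{4}
$$

Deleting $A$ gives the *coupling-only system*

$$
\dot z_i=\gamma_iM_i\sum_ja^{ij}(t)(z_j-z_i),\qquad z\in\mathcal W. \tag{5}
$$

We write $\Phi_{A+M}$ and $\Phi_M$ for the transition matrices of (4) and (5). We also set $\mathsf A:=(I_N\otimes A)|_{\mathcal W}$ and $\Phi_A(t,s):=e^{(t-s)\mathsf A}$. The following is [1, Prop. 1], with rates and for general projections.

**Proposition 1.** System (3) has rate $r$ if and only if (4) has rate $r$ and all eigenvalues of all $A_i^{\mathrm o}$ have real part at most $-r$. □

*Proof:* Modulo $\mathcal W$, system (3) is time-invariant and block diagonal with blocks $A_i^{\mathrm o}$. Apply Lemma 1. ■

### C. Layered Coupling Structure

**Definition 3.** The coupling is *triangular* if there are subspaces $0=\mathcal F_0\subsetneq\cdots\subsetneq\mathcal F_K=\mathbb C^n$ and numbers $\nu_k\in\mathbb C$ such that, for all $i$ and $k$,

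$$
M_i\mathcal F_k\subseteq\mathcal F_k,\qquad (A-\nu_kI)\mathcal F_k\subseteq\mathcal F_{k-1}. \tag{6}
$$

We call $\mathcal V_k:=\mathcal F_k/\mathcal F_{k-1}$ the $k$th *layer*. □

Let $\mathcal U_{i,k}$ be the image of $\bar{\mathcal O}_i\cap\mathcal F_k$ in $\mathcal V_k$. Under (6), we have $M_i\mathcal F_k=\bar{\mathcal O}_i\cap\mathcal F_k$, so $M_i$ induces a projection $P_{i,k}$ of $\mathcal V_k$ onto $\mathcal U_{i,k}$. The $k$th *layer system* is

$$
\Sigma_k:\qquad \dot z_i=\gamma_i\sum_ja^{ij}(t)(P_{i,k}z_j-z_i),\qquad z_i\in\mathcal U_{i,k}. \tag{7}
$$

Triangularity alone does not make a useful design, because subspaces with trivial intersection can have the same image in a layer. The following chain avoids this problem. Factor the minimal polynomial of $A$ as $(s-\nu_1)\cdots(s-\nu_K)$, in any order, and put

$$
q_k(s):=(s-\nu_1)\cdots(s-\nu_k),\qquad \mathcal F_k:=\ker q_k(A), \tag{8}
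$$

with $q_0:=1$. This chain satisfies the second inclusion in (6).

**Definition 4.** A family of projections is *layered* if, for some ordering in (8) and some inner products on the layers, every member preserves each $\mathcal F_k$ and induces an orthogonal projection on each $\mathcal V_k$. □

To construct such a family, let $\ell_k$ be the multiplicity of $\nu_k$ in $q_k$, and define

$$
\begin{aligned}
\mathcal K_k&:=\ker(A-\nu_kI)^{\ell_k},\\
\mathcal Y_k&:=\mathcal K_k\ominus\ker(A-\nu_kI)^{\ell_k-1},\\
\mathcal Z_{i,k}&:=\mathcal Y_k\cap(\bar{\mathcal O}_i\cap\mathcal K_k)^\perp .
\end{aligned} \tag{9}
$$

By the primary decomposition, $\mathcal F_k=\mathcal Y_1\oplus\cdots\oplus\mathcal Y_k$, so we identify $\mathcal V_k$ with $\mathcal Y_k$. Its dimension is the number of Jordan blocks for $\nu_k$ of size at least $\ell_k$.

**Proposition 2.** For every $(C_i,A)$, the subspace $\bigoplus_k\mathcal Z_{i,k}$ is a complement of $\bar{\mathcal O}_i$. Let $M_i^\star$ be the projection onto $\bar{\mathcal O}_i$ along it. Then:

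1. $M_i^\star$ is real and depends only on $(C_i,A)$.
2. The family $M_1^\star,\dots,M_N^\star$ is layered for every ordering in (8), with the Euclidean inner products on the $\mathcal Y_k$.
3. If the orthogonal projection $\Pi_i$ onto $\bar{\mathcal O}_i$ commutes with $A$, then $M_i^\star=\Pi_i$. □

*Proof:* Since $\bar{\mathcal O}_i$ is $A$-invariant, it is the direct sum of its intersections with the generalized eigenspaces. Hence $\mathcal U_{i,k}$, viewed in $\mathcal Y_k$, is the orthogonal projection of $\bar{\mathcal O}_i\cap\mathcal K_k$ onto $\mathcal Y_k$. It follows that $\mathcal Z_{i,k}=\mathcal Y_k\ominus\mathcal U_{i,k}$. We claim that

$$
\mathcal F_k=(\bar{\mathcal O}_i\cap\mathcal F_k)\oplus\mathcal Z_{i,1}\oplus\cdots\oplus\mathcal Z_{i,k}.
$$

The summands span $\mathcal F_k$ by induction, since $\mathcal U_{i,k}+\mathcal Z_{i,k}=\mathcal V_k$. Their dimensions add up to $\dim\mathcal F_k$, since $\dim(\bar{\mathcal O}_i\cap\mathcal F_k)=\sum_{l\le k}\dim\mathcal U_{i,l}$. This proves the claim.

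Thus $M_i^\star$ is well defined, preserves $\mathcal F_k$, and induces the projection onto $\mathcal U_{i,k}$ along $\mathcal Z_{i,k}$. This is statement 2. Reordering the factors and complex conjugation both merely permute the $\mathcal Z_{i,k}$, which gives statement 1.

For statement 3, let $z\in\mathcal Z_{i,k}$. By commutativity, $\Pi_iz\in\bar{\mathcal O}_i\cap\mathcal K_k$, so $\|\Pi_iz\|^2=\langle z,\Pi_iz\rangle=0$. The two projections therefore agree on $\bar{\mathcal O}_i$ and on a complement of it. ■

The next proposition is the reason for choosing the chain (8).

**Proposition 3.** For the chain (8), a set $S$ misses $\lambda$ if and only if $\bigcap_{i\in S}\mathcal U_{i,k}\ne0$ for some $k$ with $\nu_k=\lambda$. □

*Proof:* ($\Rightarrow$) Take the first $k$ with $\nu_k=\lambda$. An eigenvector for $\lambda$ in $\bigcap_{i\in S}\bar{\mathcal O}_i$ belongs to $\mathcal F_k\setminus\mathcal F_{k-1}$, so its class is a nonzero element of each $\mathcal U_{i,k}$, $i\in S$.

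($\Leftarrow$) There are $v\in\mathcal F_k\setminus\mathcal F_{k-1}$ and $u_i\in\bar{\mathcal O}_i$ with $v-u_i\in\mathcal F_{k-1}$ for all $i\in S$. The vector $w:=q_{k-1}(A)v$ is nonzero and satisfies $Aw=\lambda w$. Moreover, $w=q_{k-1}(A)u_i\in\bar{\mathcal O}_i$ for all $i\in S$. ■

## IV. Stability Analysis

### A. Necessary and Sufficient Condition

**Proposition 4.** Let the coupling be triangular. Then (4) has rate $r$ if and only if each $\Sigma_k$ has rate $r+\operatorname{Re}\nu_k$. Likewise, (5) has rate $r$ if and only if each $\Sigma_k$ has rate $r$. □

*Proof:* The subspaces $\mathcal W^k:=\prod_i(\bar{\mathcal O}_i\cap\mathcal F_k)$ are invariant under (4) and (5), and $\mathcal W^k/\mathcal W^{k-1}\cong\prod_i\mathcal U_{i,k}$. On this quotient, (5) induces $\Sigma_k$ and $\mathsf A$ induces $\nu_kI$. If $\Phi_k$ is the transition matrix of $\Sigma_k$, then $\Phi_{A+M}$ induces

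$$
e^{\nu_k(t-s)}\Phi_k(t,s). \tag{10}
$$

Now apply Lemma 1 repeatedly. ■

If the projections in (7) are orthogonal, then

$$
\frac{d}{dt}\|z_i\|^2=2\gamma_i\sum_ja^{ij}\big(\operatorname{Re}\langle z_i,z_j\rangle-\|z_i\|^2\big).
$$

This is nonpositive whenever $\|z_i\|=\|z\|_{\max}$. Hence $\|z\|_{\max}$ is nonincreasing, and $\Sigma_k$ has every rate $r\le0$.

For an eigenvalue $\lambda$, let $\mathcal W_\lambda:=\prod_i\big(\bar{\mathcal O}_i\cap\ker(A-\lambda I)^n\big)$.

**Theorem 1.** Consider any system (1), any network, and any gains $\gamma_i>0$. Let the coupling be layered, for instance $M_i=M_i^\star$.

1. The error dynamics (3) has rate $r>0$ if and only if all eigenvalues of all $A_i^{\mathrm o}$ have real part at most $-r$, and every $\Sigma_k$ with $\operatorname{Re}\nu_k>-r$ has rate $r+\operatorname{Re}\nu_k$.
2. It is exponentially stable if and only if every $\Sigma_k$ with $\operatorname{Re}\nu_k\ge0$ has a rate larger than $\operatorname{Re}\nu_k$.
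3. For $M_i=M_i^\star$, both statements remain true if the layer systems with $\nu_k=\lambda$ are replaced by the coupling-only system (5) on $\mathcal W_\lambda$. □

*Proof:* Statement 1 follows from Propositions 1 and 4, since layers with $r+\operatorname{Re}\nu_k\le0$ impose no condition. Statement 2 follows from statement 1, with $r$ taken small for sufficiency.

For statement 3, reordering (8) leaves $M_i^\star$ unchanged and only permutes the layer systems. List all copies of $\lambda$ first. Then $\mathcal W_\lambda$ is one of the invariant subspaces $\mathcal W^k$. By Lemma 1, system (5) has a given rate on $\mathcal W_\lambda$ exactly when all layer systems for $\lambda$ have that rate. ■

By statement 3 of Proposition 2, Theorem 1 contains [1, Thms. 1 and 2]. The extension changes neither the order of the observer nor the messages, and it discards no measurement.

### B. Stability of the Layer Systems

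In this subsection we drop the index $k$. Thus, $P_i$ is the orthogonal projection onto a subspace $\mathcal U_i$ of a finite-dimensional inner-product space. With $d_i:=\sum_ja^{ij}$, variation of constants in (7) gives

$$
z_i(t)=e^{-\gamma_i\int_s^td_i}z_i(s)+\sum_j\int_s^t\gamma_ia^{ij}(\tau)e^{-\gamma_i\int_\tau^td_i}P_iz_j(\tau)\,d\tau. \tag{11}
$$

The scalar weights on the right are nonnegative and have total mass one.

**Proposition 5.** System (7) with orthogonal projections is exponentially stable if and only if every nonempty $S$ with $\bigcap_{i\in S}\mathcal U_i\ne0$ is fed. □

*Proof:* ($\Rightarrow$) Suppose that $S$ is not fed and that $v\in\bigcap_{i\in S}\mathcal U_i$ is a unit vector. For any $T,\delta>0$, there is an interval $[s,s+T]$ on which the integral in Definition 1 is below $\delta$. Start with $z_i(s)=v$ for $i\in S$ and $z_i(s)=0$ otherwise.

The differences $z_i-v$, $i\in S$, start at zero. They obey (7) for the agents in $S$, with inputs of norm at most $2\gamma_i\sum_{j\notin S}a^{ij}$. Nonexpansiveness gives $\|z_i(s+T)-v\|\le2\delta\max_j\gamma_j$ for $i\in S$. Since $T$ and $\delta$ are arbitrary, exponential stability fails.

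($\Leftarrow$) If the transition matrices over all intervals of some fixed length contract $\|\cdot\|_{\max}$ by a common factor below one, we are done. Otherwise, for each $m$ there is a solution with $1-1/m\le\|z\|_{\max}\le1$ on an interval of length $m$. Translate these intervals to $[-m,0]$.

The weights are uniformly bounded and the solutions are uniformly Lipschitz. Along a subsequence, the weights converge weak-$*$ and the solutions converge uniformly on compact intervals. Passing to the limit in the integral form of (7), we obtain weights on $(-\infty,0]$ and a solution with $\|z\|_{\max}\equiv1$. The limiting weights satisfy the same integral inequalities as the original ones.

Choose an agent whose state at time $0$ is a unit vector $v$, and let

$$
S:=\{i: z_i(t_i)=v\text{ for some }t_i\le0\}.
$$

For $i\in S$, take the inner product of (11) at $t=t_i$ with $v$. Since $P_iv=v$, this writes $1$ as an average of the numbers $\langle v,z_i(s)\rangle$ and $\langle v,z_j(\tau)\rangle$, all of modulus at most one. As $s$ is arbitrary, $z_j(\tau)=v$ for almost every $\tau<t_i$ with $a^{ij}(\tau)>0$.

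Consequently, $a^{ij}=0$ almost everywhere before $\min_{i\in S}t_i$ whenever $i\in S$ and $j\notin S$. But $v\in\bigcap_{i\in S}\mathcal U_i$, so this contradicts the integral inequality for $S$. ■

The next statement is the layer version of [1, Prop. 7]. We give a proof that is uniform in the ratios of the gains.

**Proposition 6.** Let $\bigcap_i\mathcal U_i=0$, and let the network be recurrently strongly connected. For every $r>0$, there is $\gamma^*$ such that (7) with orthogonal projections has rate $r$ whenever all $\gamma_i\ge\gamma^*$. □

*Proof:* Consider one of the strongly connected graphs on $[0,\Delta]$, and let $\|z(0)\|_{\max}\le1$. Put $\pi_{ij}:=a^{ij}/d_i$, $\kappa:=\min_i\gamma_id_i$, and

$$
\beta_m:=\max_{i_0}\sum_{i_1,\dots,i_m}\pi_{i_0i_1}\cdots\pi_{i_{m-1}i_m}\,\|P_{i_0}\cdots P_{i_{m-1}}\| .
$$

A product that contains every $P_i$ has norm below one, because a vector whose norm it preserves is fixed by each factor. By strong connectivity, $\beta_m<1$ for some $m$. Since $\beta_{m+m'}\le\beta_m\beta_{m'}$, we have $\beta_m\to0$. These numbers do not depend on the gains.

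For $\|Q\|\le1$ and $\Delta/m\le t\le\Delta$, formula (11) gives

$$
\|Qz_i(t)\|\le e^{-\kappa\Delta/m}+\sum_j\pi_{ij}\max_{t-\Delta/m\le\tau\le t}\|QP_iz_j(\tau)\| .
$$

Applying this $m$ times yields $\|z(\Delta)\|_{\max}\le me^{-\kappa\Delta/m}+\beta_m$. Choose $m$, and then $\gamma^*$, so that this is at most $e^{-rT}$ for each of the finitely many graphs. Since $\|z\|_{\max}$ never increases, every interval of length $T$ contracts it by $e^{-rT}$. ■

### C. Conditions in Terms of Observability and Connectivity

**Theorem 2.** Let the coupling be layered. Then (3) is exponentially stable if and only if both of the following hold:

1. Every set of agents that misses an eigenvalue on the imaginary axis is fed.
2. Every $\Sigma_k$ with $\operatorname{Re}\nu_k>0$ has a rate larger than $\operatorname{Re}\nu_k$.

In particular, if (1) is jointly detectable and $A$ has no eigenvalue with positive real part, then (3) is exponentially stable for all gains and all jointly strongly connected networks. □

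*Proof:* Apply Propositions 3 and 5 to the layers with $\operatorname{Re}\nu_k=0$ in Theorem 1. ■

**Theorem 3.** Let the coupling be layered, let the network be recurrently strongly connected, and let $r>0$. Suppose that $\mathcal N$ misses no eigenvalue with real part above $-r$, and that no $A_i^{\mathrm o}$ has an eigenvalue with real part above $-r$. Then there is $\gamma^*$ such that (3) has rate $r$ whenever all $\gamma_i\ge\gamma^*$. □

*Proof:* By Proposition 3, Proposition 6 applies to each layer that appears in statement 1 of Theorem 1. ■

These results extend [1, Thms. 3–5] to systems without commutativity. For a jointly detectable system, the two spectral hypotheses of Theorem 3 hold for all small $r$.

### D. Necessity of the Structure

We now ask whether a weaker structure would do. The tool is a family of networks that realizes prescribed products

$$
R=e^{h_mA}M_{i_m}\cdots e^{h_1A}M_{i_1},\qquad m\ge1,\quad h_1,\dots,h_m\ge0. \tag{12}
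$$

Each of these networks has bounded weights, but no common bound is imposed. The following lemma is proved in the Appendix.

**Lemma 2.** Fix projections $M_i$ onto $\bar{\mathcal O}_i$, gains $\gamma_i>0$, and a product (12). There is a sequence of periodic connected networks along which, over one period:

1. $\Phi_{A+M}$ converges to an operator whose nonzero eigenvalues, with multiplicities, are those of $R$.
2. $\Phi_M$ converges to an operator whose nonzero eigenvalues are those of $M_{i_m}\cdots M_{i_1}$.
3. $\Phi_A\Phi_M$ converges to an operator that depends on $h_1,\dots,h_m$ only through their sum. □

The analysis in [1] rests on the identity $\Phi_{A+M}=\Phi_A\Phi_M$. We say that the coupling *separates* if the two sides merely have the same characteristic polynomial, for every network and all $t\ge s$.

**Theorem 4.** Fix any projections $M_i$ onto $\bar{\mathcal O}_i$ and any gains. Let $\mathfrak A$ be the complex algebra generated by $I,A,M_1,\dots,M_N$. The following are equivalent:

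- (a) The coupling is triangular.
- (b) The coupling separates.
- (c) The trace of each product (12) depends on $h_1,\dots,h_m$ only through their sum.
- (d) $\operatorname{tr}\big((AM_i-M_iA)X\big)=0$ for all $i\in\mathcal N$ and $X\in\mathfrak A$. □

*Proof:* (a)⇒(b): Both operators preserve the $\mathcal W^k$ and induce (10) on the quotients.

(b)⇒(c): Take traces and use statements 1 and 3 of Lemma 2.

(c)⇒(d): Put $D_i:=AM_i-M_iA$. For $m\ge2$, applying $\partial_{h_m}-\partial_{h_{m-1}}$ to $\operatorname{tr}R$ gives

$$
\operatorname{tr}\big(D_{i_m}\,e^{h_{m-1}A}M_{i_{m-1}}\cdots e^{h_1A}M_{i_1}e^{h_mA}\big)=0 .
$$

The left side is analytic, so all its Taylor coefficients vanish. This proves (d) for every word $X$ in the generators that contains some $M_j$. For $X=A^l$, it follows from the cyclicity of the trace.

(d)⇒(a): Take a maximal chain of $\mathfrak A$-invariant subspaces. Burnside's theorem [12] states that a unital complex matrix algebra with no nontrivial invariant subspace contains all matrices. Hence $\mathfrak A$ induces all operators on each quotient of the chain.

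For $X\in\mathfrak A$, all positive powers of $D_iX$ have trace zero, so $D_iX$ is nilpotent. On a given quotient, choose $X$ to induce the adjoint of $D_i$ in some inner product. Then $D_iD_i^*$ is nilpotent there, and so $D_i$ induces zero. Thus $A$ commutes with all operators on the quotient and acts as a scalar. ■

Condition (d) is a finite test, since it suffices to check it on a basis of $\mathfrak A$, which has at most $n^2$ elements. For nilpotent $A$, stability itself forces this condition.

**Corollary 1.** Let $A$ be nilpotent.

1. If (3) is exponentially stable over every periodic connected network, then the coupling is triangular.
2. Let (1) be jointly observable and the $M_i$ be orthogonal. Then (3) and (5) are exponentially stable over exactly the same networks if and only if the coupling is triangular. □

*Proof:* 1) By Lemma 2, each product (12) has spectral radius at most one, so $|\operatorname{tr}R|\le n$. This trace is a polynomial in $(h_1,\dots,h_m)$. It is bounded, and hence constant, on each ray from the origin in the nonnegative orthant. So it is constant, and (c) holds.

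2) If the coupling is triangular, then all $\nu_k=0$, and Propositions 1 and 4 give the claim. Conversely, Proposition 5 with $P_i=M_i$ shows that (5) is exponentially stable over every periodic connected network. If the same is true of (3), statement 1 applies. ■

Finally, we turn to decentralized designs. Fix $A$. A *local rule* assigns to each output matrix $C$ a real projection $M(C)$ onto the unobservable subspace of $(C,A)$, and agent $i$ uses $M_i=M(C_i)$. No continuity is assumed. Gains can be absorbed into the weights, so we take $\gamma_i=1$.

**Theorem 5.** Suppose that no layer of the chain (8) has dimension two. For a local rule, the following are equivalent:

- (i) The family of all $M(C)$ is layered.
- (ii) For every $N\ge2$ and all jointly observable $C_1,\dots,C_N$, the coupling separates and (5) is exponentially stable over every periodic connected network.

If $A$ is nilpotent, both are equivalent to:

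- (iii) For every $N\ge2$ and all jointly observable $C_1,\dots,C_N$, the error dynamics (3) is exponentially stable over every periodic connected network. □

*Proof:* The implication (i)⇒(ii) follows from Theorem 4 and Propositions 3–5. For nilpotent $A$, (i)⇒(iii) follows from Theorem 2, and (iii)⇒(ii) follows from Corollary 1, Theorem 4, and Proposition 4. We prove (ii)⇒(i) in four steps.

*Step 1: A common chain.* Any finite family of sensors becomes jointly observable when the sensor $C=I$ is added. Hence (d) holds for the algebra generated by $I$, $A$, and all the $M(C)$. The proof of (d)⇒(a) gives a chain $0=\mathcal G_0\subsetneq\mathcal G_1\subsetneq\cdots\subsetneq\mathbb C^n$ that is invariant under this algebra. On $\mathcal G_k/\mathcal G_{k-1}$, the algebra induces all operators and $A$ induces a scalar $\nu_k$. Define $q_k$, $\mathcal F_k$, $\ell_k$, and $\mathcal Y_k$ from these scalars as in (8) and (9).

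*Step 2: Test sensors.* Let $\mathcal H\subseteq\mathcal Y_k$ be a subspace, which we require to be real if $\nu_k$ is real. Let $\mathcal O(\mathcal H)$ be the sum of

$$
\mathcal H+(A-\nu_kI)\mathcal H+\cdots+(A-\nu_kI)^{\ell_k-1}\mathcal H
$$

and its complex conjugate. This subspace is real and $A$-invariant. It is therefore the unobservable subspace of any $C$ that has it as kernel.

The map $(A-\nu_kI)^{\ell_k-1}$ is injective on $\mathcal Y_k$. It follows that

$$
\mathcal O(\mathcal H)\cap\ker(A-\nu_kI)=(A-\nu_kI)^{\ell_k-1}\mathcal H. \tag{13}
$$

Also, the image of $\mathcal O(\mathcal H)\cap\mathcal F_k$ in $\mathcal V_k$ is $\mathcal H$.

*Step 3: The chain is (8).* Assume $\mathcal G_{k-1}=\mathcal F_{k-1}$. Then $\mathcal G_k\subseteq\mathcal F_k=\mathcal F_{k-1}\oplus\mathcal Y_k$, so there is a nonzero $f\in\mathcal Y_k\cap\mathcal G_k$.

Suppose that $\mathcal G_k\ne\mathcal F_k$. Then there is $y\in\mathcal Y_k\setminus\mathcal G_k$, and $d:=\dim\mathcal Y_k\ge2$. Choose a basis of linear functionals on $\mathcal Y_k$, real if $\nu_k$ is real, none of which vanishes at $f$. Let $\mathcal H_1,\dots,\mathcal H_d$ be their kernels, and take $d$ agents with $\bar{\mathcal O}_i=\mathcal O(\mathcal H_i)$. Since $\bigcap_i\mathcal H_i=0$, equation (13) and its conjugate show that these agents miss no eigenvalue.

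Choose $c_i$ such that $z_i(0):=y-c_if\in\mathcal H_i$. Modulo $\mathcal G_k$, all these initial states equal $y$. The equations (5) descend to $\mathbb C^n/\mathcal G_k$, where equal states are an equilibrium. Thus $z_i(t)\equiv y\not\equiv0$ modulo $\mathcal G_k$ over every network, which contradicts (ii).

By induction, $\mathcal G_k=\mathcal F_k$ for all $k$. This chain increases strictly up to $\mathbb C^n$, so the last $q_k$ is the minimal polynomial of $A$.

*Step 4: Orthogonality.* Let $\mathcal S$ be the semigroup on $\mathcal V_k$ generated by the identity and the projections induced by the $M(C)$. By (ii) and statement 2 of Lemma 2, each element of $\mathcal S$ has spectral radius at most one. Since $A$ is scalar on $\mathcal V_k$, Step 1 shows that $\mathcal S$ contains a basis $\{X_l\}$ of the space of all operators on $\mathcal V_k$. For $P\in\mathcal S$, we have $|\operatorname{tr}(PX_l)|\le\dim\mathcal V_k$. The trace pairing is nondegenerate, so $\mathcal S$ is bounded. Hence

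$$
|v|:=\sup_{P\in\mathcal S}\|Pv\|
$$

is a norm in which every induced projection is nonexpansive.

If $\nu_k$ is real, conjugation fixes $\mathcal Y_k$ and permutes the other $\mathcal Y_l$. The induced projections are then real, and we work in the real part of $\mathcal Y_k$. In either case, Step 2 shows that every subspace is the range of a nonexpansive projection.

We use the theorem of Kakutani [16] for real spaces and Bohnenblust [17] for complex spaces: *if a normed space has dimension at least three and every two-dimensional subspace is the range of a projection of norm one, then the norm comes from an inner product.* In that inner product, nonexpansive projections are orthogonal, and they remain so after complexification. On a layer of dimension one, every projection is orthogonal. This proves (i). ■

**Remark 1.** The restriction on dimensions is used only in Step 4. For every $A$, a rule that satisfies (ii) must preserve a chain of the form (8). The restriction holds, for example, for a platoon of three or more double integrators. □

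## V. Illustrative Example

Consider two vehicles with state $x=(p_1,v_1,p_2,v_2)$ and

$$
A=I_2\otimes J,\qquad J=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad y_1=p_1,\qquad y_2=p_1-p_2-v_2 .
$$

The second output is a spacing error with unit time headway. The links $1\to2$ and $2\to1$ alternate, each with unit weight and duration $\tau$. Both gains equal $\gamma$.

*Orthogonal coupling.* We have $\bar{\mathcal O}_1=\{(0,w)\}$ and $\bar{\mathcal O}_2=\{((I+J)w,w)\}$, where $w\in\mathbb R^2$. In the coordinate $w$, the restriction of $M_1M_2$ to $\bar{\mathcal O}_1$ is

$$
Q=\big(I+(I+J)^\top(I+J)\big)^{-1}=\frac15\begin{bmatrix}3&-1\\-1&2\end{bmatrix}.
$$

As $\gamma\to\infty$, the map from $z(0)$ to $z_1(2\tau)$ tends to $z\mapsto e^{\tau J}Qe^{\tau J}z_1$. This matrix has trace $1-2\tau/5$ and determinant $1/5$, so it has an eigenvalue below $-1$ when $\tau>11/2$. For such $\tau$, the observer of [1], [2] diverges for all large $\gamma$. Its coupling-only system is nevertheless exponentially stable by Proposition 5.

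*Layered coupling.* The two layers are the positions and the velocities. Construction (9) leaves $M_1$ unchanged and gives

$$
M_2^\star x=\big(\bar p+\tfrac12\bar v,\ \bar v,\ \bar p-\tfrac12\bar v,\ \bar v\big),\qquad \bar p=\tfrac{p_1+p_2}2,\quad\bar v=\tfrac{v_1+v_2}2 .
$$

In orthonormal coordinates, both layer systems are

$$
\dot\zeta_1=\gamma a^{12}\big(\zeta_2/\sqrt2-\zeta_1\big),\qquad \dot\zeta_2=\gamma a^{21}\big(\zeta_1/\sqrt2-\zeta_2\big).
$$

With $\alpha:=e^{-\gamma\tau}$, the transition matrix over one period has trace $(1+\alpha)^2/2$ and determinant $\alpha^2$. Its spectral radius is

$$
\rho=\tfrac14\Big((1+\alpha)^2+(1-\alpha)\sqrt{1+6\alpha+\alpha^2}\Big)<1 .
$$

The observer therefore converges for all $\gamma,\tau>0$.

Theorem 1 also gives an exact threshold for the unstable system matrix $A+\mu I$, $\mu>0$, which has the same coupling matrices. The observer is exponentially stable if and only if $\rho e^{2\mu\tau}<1$.

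**Remark 2.** A change of coordinates cannot always replace the oblique projections. Add two agents that measure $p_2$ and $p_1-p_2$. An operator that preserves $\{(0,w)\}$, $\{(w,0)\}$, and $\{(w,w)\}$ has the form $I_2\otimes X$. If it also preserves $\bar{\mathcal O}_2$, then $XJ=JX$, so it lies in $\operatorname{span}\{I,A\}$. The only projections in this span are $0$ and $I$.

Suppose that the $M_i$ were orthogonal in some inner product and the coupling were triangular. Since $A$ is not scalar, $\mathcal F_1$ would be a nonzero proper subspace. The orthogonal projection onto it would commute with all $M_i$, and so preserve all $\bar{\mathcal O}_i$. This is impossible. By Corollary 1, in every coordinate system the orthogonal design fails to be exponentially stable over some periodic connected network. □

**Remark 3.** Our results also enlarge the scope of the original observer. The platoon in [1, Remark 4] has $y_1=p_1$, $y_2=(p_2-p_1,v_2)$, and $y_3=p_3-p_2$, and it violates commutativity. Each $\bar{\mathcal O}_i$ is, however, the sum of a subspace of positions and a subspace of velocities. The orthogonal projections thus preserve $\ker A$ and are already layered. By Theorem 2, this observer is exponentially stable over every jointly strongly connected network, without discarding $v_2$. The instability mentioned in that remark can therefore occur only over networks outside this class. □

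## VI. Conclusion

With layered projections as coupling matrices, the exact stability criterion of [1] holds for every linear time-invariant system, and the design remains decentralized. Triangularity is necessary and sufficient for the underlying separation of eigenvalues. When no layer has dimension two, layered couplings are the only local rules that combine this separation with a convergent coupling. A criterion for an individual network under nontriangular coupling remains open, as does the effect of the layer inner products on transients and noise.

## Appendix: Proof of Lemma 2

Define $\mathsf B:\mathbb C^n\to\mathcal W$ by $\mathsf Bv:=(M_1v,\dots,M_Nv)$, and $\mathsf E_j:\mathcal W\to\mathbb C^n$ by $\mathsf E_jz:=z_j$.

A *broadcast from $j$* is an interval of length $\varepsilon$ on which $a^{ij}=\varepsilon^{-2}$ for all $i\ne j$ and all other weights vanish. During a broadcast, (4) gives $z_j(t)=e^{tA}z_j(0)$ and, for $i\ne j$,

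$$
z_i(\varepsilon)=e^{-\gamma_i/\varepsilon}e^{\varepsilon A}z_i(0)+\int_0^\varepsilon\frac{\gamma_i}{\varepsilon^2}e^{-\gamma_i(\varepsilon-\tau)/\varepsilon^2}e^{(\varepsilon-\tau)A}M_ie^{\tau A}z_j(0)\,d\tau .
$$

As $\varepsilon\to0$, this tends to $M_iz_j(0)$. Since $M_jz_j=z_j$, the transition matrix of the broadcast tends to $\mathsf B\mathsf E_j$.

Build one period as follows. For $l=1,\dots,m$, use the empty graph for time $h_l$ and then a broadcast from $i_l$. End with the complete graph with unit weights for time $\varepsilon$. This is a periodic connected network, and over one period

$$
\Phi_{A+M}\to\mathsf B\mathsf E_{i_m}e^{h_m\mathsf A}\cdots\mathsf B\mathsf E_{i_1}e^{h_1\mathsf A}.
$$

Moving the leftmost factor $\mathsf B$ to the right end preserves the nonzero eigenvalues and their multiplicities. Since $\mathsf E_ie^{h\mathsf A}\mathsf B=e^{hA}M_i$, the result is $R$. This proves statement 1.

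The same computation with $A$ deleted gives $\Phi_M\to\mathsf B\mathsf E_{i_m}\cdots\mathsf B\mathsf E_{i_1}$, and hence statement 2. This limit does not depend on the $h_l$, while $\Phi_A\to e^{(h_1+\cdots+h_m)\mathsf A}$. Statement 3 follows. ■
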